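# Coding Beats Covering: Optimal Communication for Sparse Histogram Aggregation under $\ell_p$ Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

A server wants the average of $n$ binary vectors in a large dimension $d$. Each vector is $k$-sparse and is held by a different user. Ye and Fan showed that, under $\ell_1$ distortion, it is first-order optimal for the users to report some of their active coordinates. Is coding still useless when distortion is measured in another norm?

We show that coding strictly helps for every $\ell_p$ with $1<p\le2$, and we determine by how much. With $d\to\infty$ taken first, and for large $k$, small distortion $D$ and sufficiently many users, the optimal cost at failure probability $\delta$ is asymptotic to
$$(1-\delta)\,\frac{(p-1)(p-1+e^{-p})}{p^2}\,\Big(\frac kD\Big)^{p/(p-1)}\log d .$$
For Euclidean distortion the constant is $(1+e^{-2})/4$, whereas the best constant for reporting coordinates is $1/e$. The upper bound uses layered syndromes, so that coordinates recovered from one user unlock the messages of other users. The lower bound holds for arbitrary nonlinear encoders. It measures the redundancy that independent users must create when they jointly reveal a coordinate, and accumulates this redundancy over a range of support sizes.

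## I. Introduction

When users summarize sparse data for a server, a popular item may be described many times. The users cannot avoid this by coordinating, because none of them sees the others' data. Under $\ell_1$ distortion the repetition is harmless in the worst case, since the hardest inputs have disjoint supports [1]. Under $\ell_p$ distortion with $p>1$, the popular items are the ones the server must find. We ask how much of the repetition can be removed by coding.

We use the model of [1] and change only the norm. User $i\in[n]$ has $x_i\in\{0,1\}^d$ with $\|x_i\|_0\le k$ and sends one binary string, possibly empty. From these strings the server forms an estimate $\hat u$ of
$$u=\frac1n\sum_{i=1}^n x_i .$$

**Definition 1.** Let $p>1$, $D>0$ and $0<\delta<1$. A protocol is *$(D,\delta)$-accurate in $\ell_p$* if $\Pr(\|\hat u-u\|_p\le D)\ge1-\delta$ for all admissible inputs.

The cost of a protocol is its expected total message length on the worst input. Public randomness is not charged, and the users act independently once it is fixed. A protocol is *homogeneous* if all users then apply the same randomized encoder. A *heterogeneous* protocol has no such restriction. Write $C_{het}\le C_{hom}$ for the optimal costs. As in [1], we study the coefficient of $\log d$ with the other parameters fixed:
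$$\underline c=\liminf_{d\to\infty}\frac{C_{het}}{\log d}\ \le\ \overline c=\limsup_{d\to\infty}\frac{C_{hom}}{\log d}.$$

We use $\log$ for the binary logarithm and $\ln$ for the natural one, and we set
$$q=p-1,\qquad T=\Big(\frac kD\Big)^{p/q},\qquad \kappa_p=\frac{q\,(q+e^{-p})}{p^2}. \tag{1}$$
The scale $T$ has a simple meaning. If $u$ equals $k/N$ on $N\le T$ coordinates, the server can afford to miss a fraction $(N/T)^q$ of them. The users do not know $N$, so one encoder has to serve all of these histograms.

## II. Overview

### A. Prior Works and Existing Results

*Covering and sampling.* Fan, Ye and Yeung [2] introduced covering schemes for sparse aggregation. Ye and Fan [1] randomized them and proved their first-order optimality under $\ell_1$ distortion in both encoder models. For squared error, unbiased coordinate sampling [3] reaches mean squared error $D^2$ with about $(k^2/D^2)\log d$ bits. Huang, Huang, Wang and Yi [4] gave sparsity-sensitive upper and lower bounds for mean estimation that match up to constant factors. These results do not determine the leading constant for $p>1$, or whether reporting coordinates attains it.

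*Rateless codes.* Our decoder is a peeling decoder, as for LT codes [5]. It works on batches, as for the batched sparse codes of Yang and Yeung [7]. Sanghavi [6] studied how many symbols peeling recovers from too few coded symbols, with converse bounds for LT codes under that decoder. Our choice of batch rates follows the curve-matching principle behind the area theorems for erasure codes [8], [9]. Here, however, an adversary decides which symbols each encoder sees, and the converse must cover every encoder and decoder.

*Lower bound tools.* Adding one variable at a time to a random system is the scheme of Aizenman, Sims and Starr [10]. Revealing a few random variables to remove correlations is the pinning method of Montanari [11] and of Raghavendra and Tan [12]. The two were combined for inference problems in [13]. We apply them to Han's dual total correlation [14]. For matroids under Poisson sampling, the analogue of Lemma 3 below follows from a concavity theorem of Dughmi, Roughgarden and Yan [15]. Nonlinear encoders require general polymatroids, for which we give a direct proof. The idea that accuracy forces active coordinates into a short list comes from [1].

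### B. Our Contributions

**Theorem 1 (Communication characterization).** *Fix $1<p\le2$ and $0<\delta<1$. Along any sequence of parameters $(n,k,D)$ with*
$$k\to\infty,\qquad T/k^2\to\infty,\qquad nk/T\to\infty, \tag{2}$$
*both $\underline c$ and $\overline c$ equal $(1+o(1))(1-\delta)\kappa_pT$.*

For $p=2$, condition (2) says that $k\to\infty$, $D\to0$ and $n\gg k/D^2$. The coefficient of $\log d$ is then asymptotic to
$$(1-\delta)\,\frac{1+e^{-2}}4\,\frac{k^2}{D^2}.$$

Table I compares this with two benchmarks. The first is the best protocol that reports coordinates, with any selection rule and any estimator. We determine its cost in Theorem 4. The second is the lower bound obtained by counting the coordinates that must be recovered from a single flat histogram, namely $\max_N N(1-(N/T)^q)$.

**Table I.** Coefficients of $(1-\delta)T\log d$ under (2).

| Method | $1<p\le2$ | $p=2$ |
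|---|---|---|
| Best reporting protocol (Theorem 4) | $q/e$ | $0.3679$ |
| **Best protocol (Theorem 1)** | $\kappa_p$ | $0.2838$ |
| Counting lower bound | $q\,p^{-p/q}$ | $0.25$ |

Section III gives the protocol and Section IV the matching lower bound. Together they prove Theorem 1. Section V treats reporting protocols. The appendices contain the full proofs.

## III. Upper Bounds via Layered Syndromes

Suppose each user attaches a short public hash of each of its active coordinates. Barring collisions, the server learns which entries of different users coincide, and hence the count $c_a$ of every item $a$. The cost of this does not depend on $d$. What the server lacks is the *name* of each item, that is, its index in $[d]$. We call an item *recovered* once its name is known.

Define the nonincreasing function
$$\Phi(y)=\max_{y\le z\le1}z^{1/q}\ln\frac1z=\begin{cases}q/e,&0\le y\le e^{-q},\\ y^{1/q}\ln(1/y),&e^{-q}\le y\le1.\end{cases}$$
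The substitution $y=e^{-qs}$ gives
$$\int_0^1\Phi(y)\,dy=qe^{-p}+q^2\int_0^1se^{-ps}\,ds=\kappa_p. \tag{3}$$
Fix an integer $r\ge2$ and a real $\theta\ge1$. For $l=1,\dots,r$, put
$$\pi_l=\frac1\theta\Big[\Phi\Big(\frac{l-1}r\Big)-\Phi\Big(\frac lr\Big)+\frac1{r^2}\Big],\qquad s_l=\Big\lceil\Big(1+\frac1r\Big)\frac lr\,k\pi_l\Big\rceil .$$
For $p\le2$ we have $0<\pi_l<1$. Regard the names as distinct elements of the field of size $2^{\lceil\log d\rceil}$, and fix distinct field elements $\alpha_1,\dots,\alpha_k$.

**Encoder.** A user with active coordinates $a_1<\dots<a_j$ draws independent *batches* $B_1,\dots,B_r\subseteq[j]$. Batch $B_l$ contains each position independently with probability $\pi_l$. The user sends a header containing $j$, the $j$ hashes and the batch memberships. For each $l$ it also sends the syndrome
$$\Big(\sum_{h\in B_l}\alpha_h^{\,t}a_h\Big)_{t=0}^{s_l-1}.$$

**Decoder.** Let $y_i$ be the current number of unrecovered items of user $i$, divided by $k$. While some unopened batch $(i,l)$ has $y_i\le l/r$, open the first such batch. If it contains at most $s_l$ unrecovered items, subtract the known names and solve the Vandermonde system for the others. Otherwise discard it.

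The function $\Phi$ comes from the following heuristic. If every item has $c$ holders and each user's opened batches have total rate $\phi$, then a fraction $y\approx e^{-c\phi}$ of the items is unrecovered. The $p$-th power of the error, per held item, is then $c^qy\approx y\ln^q(1/y)/\phi^q$. This is at most $\theta^q$ when $\phi\ge\Phi(y)/\theta$. The next lemma proves this bound for every pattern of overlaps.

**Lemma 1 (Error after peeling).** *Fix $1<p\le2$, $r$ and $\theta$. There is a sequence $\eta_k\to0$ with the following property. Let any $m$ users with any $k$-sparse inputs run the encoder, and let the decoder know which entries coincide. If $\chi_a$ indicates that item $a$ is unrecovered at termination, then*
$$\mathbb E\Big(\sum_a\chi_ac_a^p-mk\theta^q\Big)_+\le\eta_k\,mk .$$

*Proof sketch.* Let $\lambda_a$ be the total rate of the opened batches of all holders of $a$. Hölder's inequality charges the error to individual users. The process $\chi_ae^{\lambda_a}$ is a supermartingale, and Jensen's inequality then bounds each user's charge by its value in the heuristic. This last step uses $p\le2$. See Appendix A.1. ∎

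Summation by parts, (3) and $\Phi(0)\le1$ bound the number of field elements sent by one user:
$$\sum_ls_l\le r+\Big(1+\frac1r\Big)\frac k\theta\Big[\frac1r\sum_{l=0}^{r-1}\Phi\Big(\frac lr\Big)+\frac1r\Big]\le r+\Big(1+\frac1r\Big)\Big(\kappa_p+\frac2r\Big)\frac k\theta. \tag{4}$$
Running the scheme on a random sample of about $\theta T/k$ users gives the upper bound.

**Theorem 2 (Homogeneous upper bound).** *Fix $1<p\le2$, $0<\delta<1$ and $\gamma>0$. If $k$, $T/k$ and $nk/T$ are sufficiently large, then for every $d\ge k$,*
$$C_{hom}\le\big((1-\delta)\kappa_p+\gamma\big)T\lceil\log d\rceil+O(T\log T).$$
*The implied constant depends only on $p,\delta,\gamma$.*

## IV. Lower Bounds on Communication

We first replace a protocol by the limit of its normalized entropies. A *polymatroid* is a nondecreasing submodular function $\rho$ on the subsets of a finite set, with $\rho(\emptyset)=0$. We write commas for unions and set $\rho(S\mid S')=\rho(S,S')-\rho(S')$. The function $\rho(\cdot\mid S')$ is again a polymatroid.

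Split the users into $m\le n$ groups of size at least $\lfloor n/m\rfloor$. All members of a group will receive the same input. Fix $K\ge k$ *labels*, which stand for random coordinates. A *pattern* $\mathbf v=(v_1,\dots,v_m)$ assigns a $k$-subset of $[K]$ to each group. Label $a$ then has frequency at least
$$f_a(\mathbf v)=\frac{\lfloor n/m\rfloor}n\,|\{i:a\in v_i\}| .$$
Our ground set consists of the labels and one symbol $M_{i,v}$ for each group $i$ and each $k$-subset $v$. This symbol stands for the messages of group $i$ on input $v$. Put $M_{\mathbf v}=\{M_{i,v_i}:i\in[m]\}$.

**Lemma 2 (Limit of accurate protocols).** *There is a random polymatroid $\rho$ on this ground set, with law invariant under permutations of the labels, such that:*

1. *$\rho(B)=|B|$ for all $B\subseteq[K]$, and $\rho(M_{i,v}\mid v)=0$ for all $i,v$.*
2. *$\sum_i\mathbb E\rho(M_{i,v_i})\le\underline c$ for every pattern $\mathbf v$.*
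3. *For every pattern $\mathbf v$, with probability at least $1-\delta$,*
$$\sum_{a:\ \rho(a\mid M_{\mathbf v})>0}f_a(\mathbf v)^p\le D^p .$$

We measure redundancy by the *dual total correlation*
$$\Delta(\xi_1,\dots,\xi_m)=\rho(\xi_1,\dots,\xi_m)-\sum_i\rho\big(\xi_i\mid(\xi_j)_{j\ne i}\big).$$
It is nonnegative by the chain rule. We write $\Delta(\cdot\mid S)$ for the same quantity computed from $\rho(\cdot\mid S)$. Let
$$G(y)=1-y+y\ln y,\qquad 0\le y\le1 .$$
This function is nonnegative, decreasing and convex. If an item is reported a Poisson number of times and is missed with probability $y$, then $G(y)$ is the probability that it is reported at least twice. The next lemma shows that no code avoids this much redundancy.

**Lemma 3 (Recovery requires redundancy).** *Let $\rho$ be a polymatroid, $a$ an element, and $0\le\beta\le1/2$. Let $\xi_1,\dots,\xi_m$ be independent random subsets of the ground set, each empty with probability at least $1-\beta$. If $y=\Pr(\rho(a\mid\xi_1,\dots,\xi_m)>0)$, then*
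$$\mathbb E\,\Delta(\xi_1,\dots,\xi_m)\ge\rho(a)\,\big(G(y)-\beta\big).$$

**Theorem 3 (Heterogeneous lower bound).** *Fix any $p>1$ and $0<\delta<1$. If $T/k^2\to\infty$ and $nk/T\to\infty$, then*
$$\underline c\ge(1-o(1))(1-\delta)\kappa_pT .$$

*Proof sketch.* Ignore the factor $1-\delta$. Let $h_N$ be the expected rank of the messages when the groups choose their labels at random from $[N]$. Counting recovered labels gives $h_N\gtrsim N(1-(N/T)^q)$.

Passing from $N-1$ to $N$ labels raises $h_N$ by the dual total correlation of the messages of the new label's holders, given all other messages. This holds up to a telescoping term and an error that pinning makes small. By Lemma 3, the increase is at least about $G((N/T)^q)$. Starting from $N=T/e$ and summing up to $N=T$ gives
$$\frac{\underline c}T\gtrsim\frac{1-e^{-q}}e+\int_{1/e}^1G(s^q)\,ds=\frac qp(1-e^{-p})-\frac q{p^2}\big(1-(1+p)e^{-p}\big)=\kappa_p. \tag{5}$$
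See Appendix B.4. ∎

## V. The Communication Cost of Uncoded Reporting

To isolate the gain from coding, we compare with protocols that may use hashes but send names uncoded.

**Definition 2.** A family of protocols indexed by $d$ is a *reporting family* if every message consists of a header, whose length is bounded independently of $d$, and a list of some of the sender's active coordinates at $\lceil\log d\rceil$ bits each. The selection rule, the header and the estimator are arbitrary.

This class contains randomized covering [1], coordinate sampling and client sampling.

**Theorem 4 (Best reporting protocol).** *Fix $1<p\le2$ and $0<\delta<1$, and assume (2). In either encoder model, the infimum of $\liminf_{d}(\mathrm{cost}/\log d)$ over accurate reporting families is*
$$(1+o(1))(1-\delta)\,\frac qe\,T .$$

The two constants are the maximum and the integral of the same function: $q/e=\Phi(0)$ and $\kappa_p=\int_0^1\Phi$. Hence coding strictly helps for every $1<p\le2$. It reduces the cost by the factor
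$$\frac{\kappa_p}{q/e}=\frac{e\,(p-1+e^{-p})}{p^2}.$$
This factor tends to $1$ as $p\downarrow1$, in line with the optimality of covering in [1]. At $p=2$ it equals $\frac12\cosh1\approx0.77$.

## VI. Conclusion

The optimality of reporting coordinates under $\ell_1$ distortion does not extend to any $p\in(1,2]$. In regime (2), layered syndromes attain the optimal constant $\kappa_p$, and heterogeneous encoders give no further first-order gain.

The characterization takes $d\to\infty$ first and does not cover all parameters. For $p>2$ or bounded $k$, Theorem 3 still applies, but we have no matching protocol. For $k\ll T=O(k^2)$, Theorem 2 still applies, but we have no matching lower bound.

## Appendix A. Omitted Proofs in Section III

### A.1 Proof of Lemma 1

At any stage of decoding, let $\phi_i$ be the sum of $\pi_l$ over the opened batches of user $i$, including discarded ones. Let $\lambda_a=\sum_{i:x_i(a)=1}\phi_i$, and let $\chi_a$ indicate that $a$ is unrecovered. Fix an integer $t\ge2$.

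*Step 1: a supermartingale.* We claim that, for $k$ large in terms of $t,r,\theta,p$, every set $A$ of at most $t$ items satisfies at termination
$$\mathbb E\prod_{a\in A}\chi_ae^{\lambda_a}\le1. \tag{6}$$
The next batch $(i,l)$ to be opened is determined by the contents of the batches opened before it. Its own content is therefore still distributed as when it was drawn. The number of unrecovered items in it is binomial, with mean and variance at most $\nu=k\pi_ll/r$. By Chebyshev's inequality, the batch is discarded with probability at most $r^2/\nu=O(1/k)$.

Suppose all of $A$ is unrecovered and user $i$ holds $j$ items of $A$. If $j=0$, the product in (6) does not change. If $j\ge1$, it is either multiplied by $e^{j\pi_l}$ or becomes zero. It stays nonzero with probability at most $(1-\pi_l)^j+O(1/k)$. Since $1-\pi_l<e^{-\pi_l}$, this is at most $e^{-j\pi_l}$ for all $l$ and all $1\le j\le t$ once $k$ is large. The product is thus a supermartingale that starts at $1$ and runs for at most $mr$ steps. This proves (6).

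*Step 2: one user.* From now on, all quantities are taken at termination. Put
$$S_i=\frac1k\sum_{a:x_i(a)=1}\chi_ae^{\min\{\lambda_a,t\}}.$$
Expand $S_i^t$ and apply (6) to the tuples of distinct items. This gives $\mathbb ES_i^t\le1+\binom t2e^{t^2}/k\le2$ for large $k$. Since $(\ln S_i)_+\le S_i^t/t$, we get $\mathbb E(\ln S_i)_+\le2/t$.

Suppose $y_i>0$. Apply Jensen's inequality to the $ky_i$ unrecovered items of user $i$. Because $q\le1$, the function $z\mapsto(\ln z)^q$ is concave on $[1,\infty)$ and $z\mapsto z^q$ is subadditive. Hence
$$\frac1k\sum_{a:x_i(a)=1}\chi_a\min\{\lambda_a,t\}^q\le y_i\Big(\ln\frac{S_i}{y_i}\Big)^q\le\Phi(y_i)^q+(\ln S_i)_+^q .$$
The outer inequality is trivial when $y_i=0$. For $\lambda>t$ we also have $\lambda^q\le t^qe^{-t}e^\lambda$. Therefore
$$\frac1k\sum_{a:x_i(a)=1}\chi_a\lambda_a^q\le\Phi(y_i)^q+\zeta_i,\qquad \zeta_i=(\ln S_i)_+^q+\frac{t^qe^{-t}}k\sum_{a:x_i(a)=1}\chi_ae^{\lambda_a}. \tag{7}$$
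By (6) and Jensen's inequality, $\mathbb E\zeta_i\le(2/t)^q+t^qe^{-t}$.

*Step 3: summing over users.* Let $l$ be the least positive integer with $y_i\le l/r$. Batches $l,\dots,r$ of user $i$ have been opened, and $\Phi(1)=0$. Thus
$$\theta\phi_i\ge\Phi\Big(\frac{l-1}r\Big)+\frac1{r^2}\ge\Phi(y_i)+\frac1{r^2}. \tag{8}$$
Hölder's inequality applied to $c_a=\sum_{i:x_i(a)=1}\phi_i^{q/p}\phi_i^{-q/p}$ gives
$$c_a^p\le\lambda_a^q\sum_{i:x_i(a)=1}\phi_i^{-q}.$$
Multiply by $\chi_a$, sum over $a$, and use (7) and (8):
$$\sum_a\chi_ac_a^p\le k\sum_i\phi_i^{-q}\big(\Phi(y_i)^q+\zeta_i\big)\le mk\theta^q+k(\theta r^2)^q\sum_i\zeta_i .$$
The bounds are uniform in $m$ and in the inputs. Letting $k\to\infty$ and then $t\to\infty$ proves the lemma. ∎

### A.2 Proof of Theorem 2

Fix $0<\varepsilon<\delta/3$ and $r$. The constant $\theta$ is chosen below. Put $m=(1+\varepsilon)\theta T/k$. Under the hypotheses, $m\to\infty$ and $m/n\to0$.

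Each user independently participates with probability $m/n$ and is silent otherwise. Participants run the encoder with a public, uniformly random hash function of range size $\lceil(2mk)^2/\varepsilon\rceil$. Let $c_a$ count the participants who hold $a$. The server outputs $\hat u(a)=c_a/m$ on recovered items and zero elsewhere. This protocol is homogeneous.

Each $c_a$ is binomial with mean $mu(a)$. For $1\le p\le2$ we have $|z|^p\le|z|+z^2$, so $\mathbb E|c_a-mu(a)|^p\le3mu(a)$. Since $D^p=k^p/T^q$,
$$\mathbb E\|c/m-u\|_p^p\le3k/m^q\le3\theta^{-q}D^p .$$
By Markov's inequality, we can choose $\theta=\theta(\varepsilon,p)$ so that, with probability at least $1-\varepsilon$,
$$\|c/m-u\|_p\le\tfrac12\big(1-(1+\varepsilon)^{-q/p}\big)D .$$

With probability $1-o(1)$ there are $(1+o(1))m$ participants. In that case a hash collision among their items has probability at most $\varepsilon$. Without collisions, the decoder is that of Lemma 1. By that lemma, applied conditionally on the participants, and by Markov's inequality, outside a further event of probability $o(1)$ we have
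$$\|\hat u-c/m\|_p^p\le(1+o(1))\,k\theta^q/m^q=(1+o(1))(1+\varepsilon)^{-q}D^p .$$
So for large parameters, $\|\hat u-u\|_p\le D$ with probability at least $1-3\varepsilon$ on every input.

As in [1], we now use public silence. Run the protocol with probability $(1-\delta)/(1-3\varepsilon)$, and let nobody transmit otherwise. The result is $(D,\delta)$-accurate. The headers cost $O(mk\log(mk))=O(T\log T)$ expected bits. By (4), the expected number of field elements is at most
$$\frac{1-\delta}{1-3\varepsilon}\Big[mr+(1+\varepsilon)\Big(1+\frac1r\Big)\Big(\kappa_p+\frac2r\Big)T\Big].$$
Here $mr=o(T)$ because $k\to\infty$. Taking $\varepsilon$ small and $r$ large in terms of $\gamma$ completes the proof. ∎

## Appendix B. Omitted Proofs in Section IV

### B.1 Proof of Lemma 2

In this proof only $d$ varies. Take a sequence $d\to\infty$ and accurate protocols of cost $(\underline c+o(1))\log d$. Let $\Omega$ collect all public and private randomness, including the server's. Each message is a function of $\Omega$ and its sender's input, and $\hat u$ is a function of $\Omega$ and the messages.

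Choose $K$ disjoint blocks of $b=\lfloor d/K\rfloor$ coordinates. Let $A_a$ be uniform on block $a$, with $A_1,\dots,A_K,\Omega$ independent. Identify label $a$ with $A_a$. Identify $M_{i,v}$ with the tuple of messages sent by group $i$ when each member has support $\{A_a:a\in v\}$.

For a pattern $\mathbf v$, let $L_{\mathbf v}$ consist of the $\ell=\lceil\log d\rceil$ coordinates where $|\hat u|$ is largest, with ties broken by index. Put $U_{\mathbf v}=\{a:A_a\notin L_{\mathbf v}\}$. On success, $\|\hat u\|_p\le k+D$, so $|\hat u|\le(k+D)\ell^{-1/p}$ outside $L_{\mathbf v}$. The triangle inequality then gives
$$\Big(\sum_{a\in U_{\mathbf v}}f_a(\mathbf v)^p\Big)^{1/p}\le D+(k+D)(K/\ell)^{1/p}.$$
The left side takes values in a finite set that does not depend on $d$. So for large $d$ and every pattern,
$$\Pr\Big(\sum_{a\in U_{\mathbf v}}f_a(\mathbf v)^p\le D^p\Big)\ge1-\delta. \tag{9}$$

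The tuple $V=(U_{\mathbf v})_{\mathbf v}$ takes $O(1)$ values. Let $\rho_d(S)$ be the entropy of the variables in $S$ under their conditional law given the realized values of $\Omega$ and $V$, divided by $\log b$. This is a random polymatroid with values in $[0,K]$. It has the following properties.

- We have $\rho_d(a)\le1$ and $\rho_d(M_{i,v}\mid v)=0$. Also $\mathbb E\rho_d([K])\ge K-H(V)/\log b=K-o(1)$.
- A random binary string $M$ satisfies $H(M)\le\mathbb E|M|+H(|M|)\le\mathbb E|M|+\log(e(\mathbb E|M|+1))$. Hence $\sum_i\mathbb E\rho_d(M_{i,v_i})\le\underline c+o(1)$.
- If $a\notin U_{\mathbf v}$, then $\rho_d(a\mid M_{\mathbf v})\le\log\ell/\log b=o(1)$, because $L_{\mathbf v}$ is determined by $\Omega$ and $M_{\mathbf v}$.

The pairs $(\rho_d,V)$ lie in a fixed compact space, so a subsequence converges in law. In the limit, $\rho(a)\le1$ and $\rho([K])=K$ almost surely, which forces $\rho(B)=|B|$ for all $B\subseteq[K]$. The rest of properties 1 and 2 passes to the limit directly. Property 3 follows from (9) and the third item above.

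Finally, apply an independent uniform permutation to the labels, with the induced action on the symbols $M_{i,v}$. This makes the law invariant. It preserves the three properties, since they hold for every pattern. ∎

### B.2 Proof of Lemma 3

Define the convex function
$$G_\beta(y)=1-y+\frac{y\ln y}{1-\beta}.$$
Since $-1/e\le y\ln y\le0$ and $\beta\le1/2$, we have $G(y)-\beta\le G_\beta(y)\le1-y$. We prove $\mathbb E\Delta\ge\rho(a)G_\beta(y)$ for all polymatroids by induction on $m$. For $m=0$, either $\rho(a)=0$ or $y=1$, and both sides vanish.

For the inductive step, write $\xi'=(\xi_2,\dots,\xi_m)$. For a value $x$ of $\xi_1$, put $y_x=\Pr(\rho(a\mid x,\xi')>0)$. Then
$$0\le y_x\le y_\emptyset,\qquad y=\mathbb E\,y_{\xi_1}\ge(1-\beta)y_\emptyset .$$
Expanding the definition of $\Delta$ gives
$$\Delta(x,\xi')=\Delta(\xi'\mid x)+\big[\rho(x)-\rho(x\mid\xi')\big].$$
The bracket is always nonnegative. With probability $1-y_\emptyset$ we have $\rho(a\mid\xi')=0$, and then $\rho(x\mid\xi')\le\rho(x\mid a)$. On that event the bracket is at least $\rho(x)-\rho(x\mid a)=\rho(a)-\rho(a\mid x)$. Applying the inductive hypothesis to $\rho(\cdot\mid x)$, we obtain
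$$\mathbb E\Delta(x,\xi')\ge\rho(a\mid x)G_\beta(y_x)+\big(\rho(a)-\rho(a\mid x)\big)(1-y_\emptyset)\ge\rho(a)\min\{G_\beta(y_x),\,1-y_\emptyset\}. \tag{10}$$

If $y=0$, then $y_\emptyset=0$ and the minimum is $1=G_\beta(0)$, as required. Otherwise let $\sigma$ be the tangent line of $G_\beta$ at $y$. By convexity, $\sigma\le G_\beta$. Moreover,
$$\sigma(0)=1-\frac y{1-\beta}\le1-y_\emptyset,\qquad\sigma(y_\emptyset)\le G_\beta(y_\emptyset)\le1-y_\emptyset .$$
So $\sigma\le1-y_\emptyset$ on all of $[0,y_\emptyset]$, and the minimum in (10) is at least $\sigma(y_x)$. Averaging over $x$ gives $\mathbb E\Delta\ge\rho(a)\sigma(y)=\rho(a)G_\beta(y)$. ∎

### B.3 A Pinning Bound

We use the following form of the pinning argument of [11], [12].

**Lemma 4.** *Let $0<\varepsilon<1$ and let $t$ be uniform on $[0,\varepsilon]$. Given $t$, let $P$ contain each element of $[N-1]$ independently with probability $t$. Let $W\subseteq[N-1]$ be independent of $P$, with permutation-invariant law and $|W|\le w$. Then every nonincreasing set function $\psi$ with values in $[0,b]$ satisfies*
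$$\mathbb E\big[\psi(P)-\psi(P\cup W)\big]\le\frac{wb}{\varepsilon N}.$$

*Proof.* Let $\psi_j$ be the average of $\psi$ over sets of size $\min\{j,N-1\}$. This sequence is nonincreasing. Both $P$ and $P\cup W$ are uniform given their sizes, so the expectation is at most $\mathbb E[\psi_{|P|}-\psi_{|P|+w}]$. For each $j\le N-1$,
$$\Pr(|P|=j)\le\frac1\varepsilon\int_0^1\binom{N-1}jt^j(1-t)^{N-1-j}dt=\frac1{\varepsilon N}.$$
Finally, $\sum_j(\psi_j-\psi_{j+w})\le wb$. ∎

### B.4 Proof of Theorem 3

Fix $0<\varepsilon<1/2$. Put $K=\lfloor T\rfloor$ and $N_0=\lceil T/e\rceil$. By the hypotheses, we can choose the number $m$ of groups so that
$$\mu:=mk/T\to\infty,\qquad m/n\to0,\qquad\mu^3k^2/T\to0 .$$
All $o(1)$ terms below are uniform over $N_0\le N\le K$.

Take $\rho$ from Lemma 2. Independently, draw $t$ uniformly from $[0,\varepsilon]$, and let $P\subseteq[K]$ contain each label independently with probability $t$. A *uniform pattern on $[N]$* has independent, uniformly random $k$-subsets of $[N]$ as its entries, and is independent of $(\rho,P)$. For such a pattern define
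$$h_N=\mathbb E\rho(M_{\mathbf v}\mid P),\qquad g_N=\mathbb E\sum_i\rho\big(M_{i,v_i}\mid(M_{j,v_j})_{j\ne i},P\big).$$
By property 2, both lie in $[0,\underline c]$.

We will use one consequence of property 1 repeatedly. If $\rho(S\mid[N-1])=0$ and $B\subseteq[K]\setminus[N-1]$, then
$$\rho(S,B)=\rho(S)+|B|. \tag{11}$$
Indeed, $|B|\ge\rho(B\mid S)\ge\rho(B\mid[N-1])=|B|$. So conditioning on labels outside $[N-1]$ does not affect ranks among elements determined by $[N-1]$. In particular, when we apply Lemma 4 we may replace $P$ by $P\cap[N-1]$.

*Step 1: how many labels may be missed.* Put
$$\tau_N=\min\big\{1,\ \varepsilon+(1-\varepsilon)^{-p}(N/T)^q\big\}\ge e^{-q}.$$
In a uniform pattern on $[N]$, the number of groups holding a given label is binomial with mean $mk/N\ge\mu$. By the inequalities of Chebyshev and Markov, with probability $1-o(1)$ all but $\varepsilon N$ labels in $[N]$ have $f_a\ge(1-\varepsilon)k/N$. Since $D^p=k^p/T^q$, on this event
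$$U\subseteq[N],\quad\sum_{a\in U}f_a^p\le D^p\quad\Longrightarrow\quad|U|\le\tau_NN. \tag{12}$$
Property 3 now gives
$$\Pr\big(|\{a\in[N]:\rho(a\mid M_{\mathbf v})>0\}|\le\tau_NN\big)\ge1-\delta-o(1). \tag{13}$$
Let $B$ be the set of labels with $\rho(a\mid M_{\mathbf v})=0$. Then $\rho(M_{\mathbf v}\mid P)\ge|B\setminus P|$, and $B$ is independent of $P$. Hence
$$h_{N_0}\ge(1-\varepsilon)(1-\delta-o(1))\,N_0(1-\tau_{N_0}). \tag{14}$$

*Step 2: adding one label.* Let $N_0<N\le K$ and $\beta=k/N=o(1)$. Draw the following independently:

- a uniform pattern $\mathbf v$ on $[N-1]$;
- a set $J\subseteq[m]$ that contains each group independently with probability $\beta$;
- for each $i$, a set $w_i$ consisting of $N$ and a uniform $(k-1)$-subset of $[N-1]$.

Replacing $v_i$ by $w_i$ for $i\in J$ produces a uniform pattern $\mathbf v'$ on $[N]$. Write
$$Z=\{M_{i,v_i}:i\notin J\},\qquad X=(X_i)_{i\in J}=(M_{i,v_i})_{i\in J},\qquad Y=(Y_i)_{i\in J}=(M_{i,w_i})_{i\in J}.$$
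A subscript $-i$ omits the $i$-th entry. Then $h_N-h_{N-1}=\mathbb E[\rho(Y\mid Z,P)-\rho(X\mid Z,P)]$. Moreover,
$$\mathbb E\sum_{i\in J}\rho(X_i\mid X_{-i},Z,P)=\beta g_{N-1},\qquad\mathbb E\sum_{i\in J}\rho(Y_i\mid Y_{-i},Z,P)=\beta g_N .$$
The first identity holds because $J$ is independent of $(\rho,P,\mathbf v)$. In the second, $J$ is the set of holders of label $N$ in $\mathbf v'$. The law of $(\rho,P,\mathbf v')$ is invariant under permutations of $[N]$, so we may average over which label plays this role, and each group holds $k$ of the $N$ labels. Therefore
$$h_N-h_{N-1}=\mathbb E\Delta(Y\mid Z,P)-\mathbb E\Delta(X\mid Z,P)+\frac kN(g_N-g_{N-1}). \tag{15}$$

*Step 3: removing the replaced messages from the problem.* Let $W_i=\bigcup_{j\in J\setminus\{i\}}v_j$. By subadditivity and property 1,
$$\Delta(X\mid Z,P)\le\sum_{i\in J}\big[\rho(X_i\mid Z,P)-\rho(X_i\mid Z,P\cup W_i)\big].$$
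Condition on $\rho$, $J$, $v_i$ and $(v_j)_{j\notin J}$, and apply Lemma 4 with $b=k$ and $w=k|J|$. This gives
$$\mathbb E\Delta(X\mid Z,P)\le\frac{k^2\,\mathbb E|J|^2}{\varepsilon N}. \tag{16}$$

Next let $W=\bigcup_{i\in J}w_i\setminus\{N\}$, and put
$$\iota=\rho(X\mid Z,P)-\rho(X\mid Y,Z,P)\le\rho(X\mid Z,P)-\rho(X\mid Z,P\cup W).$$
The inequality uses property 1 and (11). For each $i\in J$,
$$\rho(Y_i\mid Y_{-i},Z,P)-\rho(Y_i\mid Y_{-i},X,Z,P)=\rho(X\mid Y_{-i},Z,P)-\rho(X\mid Y,Z,P)\le\iota .$$
Also $\rho(Y\mid Z,P)\ge\rho(Y\mid X,Z,P)$, and $X\cup Z=M_{\mathbf v}$. Thus $\Delta(Y\mid Z,P)\ge\Delta(Y\mid M_{\mathbf v},P)-|J|\iota$. Conditioning on $(\rho,J,\mathbf v)$ and applying Lemma 4 with $b=w=k|J|$ gives
$$\mathbb E\Delta(Y\mid Z,P)\ge\mathbb E\Delta(Y\mid M_{\mathbf v},P)-\frac{k^2\,\mathbb E|J|^3}{\varepsilon N}. \tag{17}$$
The variable $|J|$ is binomial with mean at most $e\mu$. So the error terms in (16) and (17) are $O(\mu^3k^2/(\varepsilon T))=o(1)$.

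*Step 4: the redundancy of the new label.* Condition on $\mathcal F=(\rho,P,\mathbf v)$. Let $\xi_i=\{M_{i,w_i}\}$ for $i\in J$ and $\xi_i=\emptyset$ otherwise. These sets are conditionally independent, and each is empty with probability $1-\beta$. By (11), $\rho(N\mid M_{\mathbf v},P)=1$ unless $N\in P$, an event of probability at most $\varepsilon$. Apply Lemma 3 to $\rho(\cdot\mid M_{\mathbf v},P)$ and the element $N$. Since $G\le1$, we get
$$\mathbb E\Delta(Y\mid M_{\mathbf v},P)\ge\mathbb EG(y)-\varepsilon-\beta,\qquad y=\Pr\big(\rho(N\mid Y,M_{\mathbf v},P)>0\mid\mathcal F\big). \tag{18}$$

*Step 5: using accuracy.* We show that
$$\mathbb EG(y)\ge(1-\delta)G(\tau_N)-o(1). \tag{19}$$
Let $\chi$ indicate that $\rho(N\mid Y,Z,P)>0$, so that $y\le\mathbb E[\chi\mid\mathcal F]$. Define
$$F=\tfrac1N|\{a<N:\rho(a\mid X,Z,P)>0\}|,\qquad F'=\tfrac1N|\{a\le N:\rho(a\mid Y,Z,P)>0\}| .$$
The variable $F$ is determined by $\mathcal F$. Permutation invariance gives $\mathbb E[\chi\mid F']=F'$. By (13), $\Pr(F'\le\tau_N)\ge1-\delta-o(1)$.

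To compare $F$ and $F'$, let $\psi(S)=\frac1N|\{a<N:\rho(a\mid Z,S)>0\}|$ and $W'=\bigcup_{i\in J}v_i$. By property 1 and (11),
$$\psi(P\cup W')\le F\le\psi(P),\qquad\psi(P\cup W)\le F'\le\psi(P)+\tfrac1N .$$
Conditioning on $\rho$, $J$ and $(v_j)_{j\notin J}$ and applying Lemma 4 twice gives
$$\mathbb E|F-F'|\le\frac{2k\,\mathbb E|J|}{\varepsilon N}+\frac1N=o(1).$$

Put $s=\max\{F,\tau_N\}$ and $s'=\max\{F',\tau_N\}$. Both lie in $[e^{-q},1]$, where the logarithm is nonpositive and Lipschitz. The tangent of $G$ at $s$ gives $G(y)\ge1-s+y\ln s$. Hence
$$\begin{aligned}\mathbb EG(y)&\ge\mathbb E[1-s+\chi\ln s]\\&\ge\mathbb E[1-s'+\chi\ln s']-o(1)\\&=\mathbb E[1-s'+F'\ln s']-o(1)\ \ge\ \mathbb EG(s')-o(1).\end{aligned}$$
Since $G\ge0$, and $s'=\tau_N$ with probability at least $1-\delta-o(1)$, this proves (19).

*Step 6: summation.* Combining (15)–(19),
$$h_N-h_{N-1}\ge(1-\delta)G(\tau_N)-\varepsilon-o(1)+\frac kN(g_N-g_{N-1}).$$
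The coefficients $k/N$ decrease and $g_N\ge0$. Summation by parts therefore gives
$$\sum_{N=N_0+1}^K\frac kN(g_N-g_{N-1})\ge-\frac k{N_0+1}\,g_{N_0}\ge-\frac k{N_0}\,\underline c .$$
Using $h_K\le\underline c$ and (14), we obtain
$$\Big(1+\frac k{N_0}\Big)\underline c\ge(1-\delta)\Big[(1-\varepsilon)N_0(1-\tau_{N_0})+\sum_{N=N_0+1}^KG(\tau_N)\Big]-\varepsilon T-o(T).$$
Divide by $T$, pass to the limit along the parameter sequence, and then let $\varepsilon\downarrow0$. The bracket divided by $T$ tends to $(1-e^{-q})/e+\int_{1/e}^1G(s^q)\,ds$. This equals $\kappa_p$ by the identity in (5). ∎

## Appendix C. Omitted Proofs in Section V

### C.1 Proof of Theorem 4

*Upper bound.* In the protocol of Appendix A.2, replace the syndromes by reports. Each participant reports each of its items independently with probability $\pi=q/(e\theta)$. Given $m'$ participants, the indicators $\chi_a$ of the unreported items are independent, and
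$$\mathbb E\sum_a\chi_ac_a^p\le m'k\max_{c>0}c^qe^{-\pi c}=m'k\theta^q,\qquad\operatorname{Var}\sum_a\chi_ac_a^p\le\sum_ac_a^{2p}e^{-\pi c_a}=O(m'k).$$
So the conclusion of Lemma 1 holds with $\eta_k=O(k^{-1/2})$, and the accuracy proof is unchanged. The expected number of reports is at most $\frac{1-\delta}{1-3\varepsilon}(1+\varepsilon)\frac qeT$. Let $\varepsilon\downarrow0$.

*Lower bound.* Fix a small $\varepsilon>0$ and an accurate reporting family. Use the construction of Appendix B.1 with $m=n$ and $K=N=\lceil T/e\rceil$, and take a uniform pattern on $[N]$.

Suppose nobody reports $A_a$. Then the transcript is one of boundedly many possibilities determined by the other labels, with a bound independent of $d$. So $L_{\mathbf v}$ is one of boundedly many lists that do not depend on $A_a$. The probability that $A_a$ is unreported and lies in $L_{\mathbf v}$ is therefore $O(\ell/b)$, which vanishes as $d\to\infty$.

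Let $F$ be the fraction of unreported labels. Implication (12) also holds with probability $1-o(1)$ when $m=n$, since $nk/N\to\infty$. Together with (9), it shows that for all large $d$,
$$\Pr(F\le\tau_N)\ge1-\delta-o(1). \tag{20}$$

Now condition on $\Omega$ and $A_1,\dots,A_N$. The sets $R_i$ of labels reported by the users are then independent, and $\Pr(a\in R_i)\le k/N$. Put $\lambda=\frac1N\sum_i\mathbb E|R_i|$, using conditional expectations. The bound $1-z\ge e^{-z/(1-z)}$ and Jensen's inequality give
$$\mathbb EF=\frac1N\sum_a\prod_i\big(1-\Pr(a\in R_i)\big)\ge\exp\Big(-\frac\lambda{1-k/N}\Big).$$
The Efron–Stein inequality [16, Theorem 3.1] states that $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$ whenever $F_i$ is a function of $(R_j)_{j\ne i}$. Let $F_i$ be the unreported fraction when user $i$ is ignored. Then
$$\operatorname{Var}F\le\frac1{N^2}\sum_i\mathbb E|R_i|^2\le\frac{k\lambda}N .$$

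Since $k/N\to0$, Chebyshev's inequality shows that $F\le\tau_N$ has conditional probability $o(1)$ whenever $\lambda\le\ln(1/\tau_N)-\varepsilon$. By (20), $\lambda$ exceeds this value with probability at least $1-\delta-o(1)$. The expected number of reports is therefore at least
$$(1-\delta-o(1))\,N\big(\ln(1/\tau_N)-\varepsilon\big).$$
Along the parameter sequence $N/T\to1/e$, and then $\ln(1/\tau_N)\to q$ as $\varepsilon\downarrow0$. This gives the coefficient $(1-\delta)qT/e$. ∎
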